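# A Short Convergence Proof for FSL-SAGE via Recentered Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

FSL-SAGE (Nair et al., 2025) is a federated split learning method in which clients train against auxiliary models that imitate the server. Its main theorem bounds the stationarity gap in terms of the error of these models. We give a short proof that needs no drift recursion and no auxiliary lemma. The idea is to subtract from each gradient its client's offset at the start of the round, and then to complete the square one step at a time. The negative squares that appear pay for the drift of the clients and of the server together.

The theorem is false as printed, so we prove it with three repairs. A spurious factor $1/T$ is removed, two step-size conditions implicit in the original proof are imposed, and an unspecified constant is allowed to depend on the problem parameters. Counterexamples show that each repair is needed. The rate, $\mathcal O(1/\sqrt T)$ plus the mean estimation error, is unchanged.

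## 1. Introduction

**1) Background and Motivation:** In federated split learning, each client holds the first layers of a network and a server holds the rest. FSL-SAGE lets a client proceed without waiting for the server, using a local auxiliary model to predict the gradient that the server would return. Nair et al. (2025) bound its stationarity gap by an optimization term, an estimation term and a noise term. Their other guarantees are derived from this bound.

Their proof splits a local gradient into five parts, derives a recursion for the client drift, unrolls it, and substitutes the result into a descent inequality. The server is treated by analogy. We show that one direct calculation covers both sides.

**2) Technical Challenges:** Client gradients are biased by heterogeneous data and by the auxiliary models. The server takes many consecutive steps per round, each on activations from a client model that has already moved. The two drifts are therefore coupled. The usual method would bound each drift in terms of the gradient at the start of the round, and then carry the client bound through the server bound. We bound the drifts by the mean squared lengths of the recentered steps. These lengths never have to be estimated, because they also occur in the descent inequality with a negative sign.

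**3) Main Contributions:**

- We prove the repaired theorem for the sequential server, including its dependence on client drift (Theorem 4.3 and Corollary 4.4). The proof, in Appendix A.1, uses only smoothness, Cauchy–Schwarz and orthogonality of martingale differences.
- We recover the bounds for learnable auxiliary models and for lazy alignment, with the same repairs (Theorem 4.7).
- We give two exactly solvable instances that refute the printed statement (Section 5).

## 2. Related Work

We group earlier analyses by how they control drift.

**1) Drift Recursions:** Reddi et al. (2021) bound the drift by unrolling a one-step recursion. Yang et al. (2021) and Nair et al. (2025) follow this route. We know of no other proof of the FSL-SAGE bound.

**2) Self-Bounding Drift Estimates:** A shorter method bounds the total drift by a multiple of itself plus gradient and variance terms, and then solves the inequality. See Wang et al. (2020) for parallel clients, and Mishchenko et al. (2020) and Li and Lyu (2023) for sequential updates. For FSL-SAGE this would require two such estimates, the first feeding into the second. Our proof needs neither.

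**3) Absorbing Drift into the Descent:** The closest argument is that of Zhou and Cong (2018), for local SGD with identically distributed data. They keep the negative squared gradient norms of the individual steps and use them to absorb the drift. Lian et al. (2015) treat stale gradients similarly. We borrow this idea. The offsets we subtract are the ideal control variates of SCAFFOLD (Karimireddy et al., 2020), used here only in the analysis. Our contribution is to combine the two devices so that the absorption works with heterogeneous data, biased client gradients and a coupled server.

**4) Federated Split Learning:** Han et al. (2024) analyze split federated learning without auxiliary models. Kou et al. (2026) analyze a zeroth-order method with auxiliary models, assuming bounded gradients and bounded drift of the activation distributions. Neither assumption is used here.

## 3. The FSL-SAGE Algorithm

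**1) System Setting:** There are $m$ clients. The model is $x=(u,v)$, with client-side block $u$ and server-side block $v$. Subscripts $c$ and $s$ denote the two blocks of a vector or gradient. The objective is

$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}F_i(x;\xi),\qquad f^*=\inf f>-\infty,$$

where $\xi$ is a labeled mini-batch. In round $t$, client $i$ holds an auxiliary model $x_{a,i}^t$. Using it in place of the server-side model gives a loss $\hat F_i^t(u;\xi)$ with mean $\hat F_i^t(u)$.

**2) One Round of FSL-SAGE:** Round $t\in\{0,\dots,T-1\}$ starts at $x^t=(u^t,v^t)$. Each client sets $u_{i,0}=u^t$ and takes $K$ steps on fresh independent mini-batches. The results are averaged:

$$u_{i,k+1}=u_{i,k}-\eta_L\nabla\hat F_i^t(u_{i,k};\xi_{i,k}),\qquad u^{t+1}=\frac1m\sum_iu_{i,K}.\tag{1}$$

Each client uploads its cut-layer activations and labels at the $Q$ times $k=0,K/Q,\dots,(Q-1)K/Q$, where $Q$ divides $K$. List the $N=mQ$ uploads in order of arrival as $(i_j,k_j)$, $0\le j<N$. The server sets $v_0=v^t$ and computes

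$$v_{j+1}=v_j-\eta\nabla_sF_{i_j}(u_{i_j,k_j},v_j;\xi_{i_j,k_j}),\qquad v^{t+1}=v_N.\tag{2}$$

The arrival order may be any interleaving of the clients' uploads that is independent of the round's mini-batches. This independence is implicit in the original analysis, which treats server gradients as unbiased.

Every $l$ rounds, the auxiliary models are fitted by least squares to the server's cut-layer gradients on stored activations. The lazy variant stops this alignment after $T'\le T$ rounds. Our main theorem uses only the fact that the auxiliary models are fixed at the start of each round.

## 4. Theoretical Convergence Analysis

The next two assumptions follow from those of Nair et al. (2025), who write $L_c,\hat L_c,\sigma_L,\hat\sigma_L$ for our $L,\hat L,\sigma,\hat\sigma$.

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz and each $\nabla\hat F_i^t$ is $\hat L$-Lipschitz, with $L,\hat L>0$.

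**Assumption 4.2 (Bounded Variance).** The mini-batch gradients of $F_i$ and $\hat F_i^t$ are unbiased, with variances at most $\sigma^2$ and $\hat\sigma^2$ respectively. Also, $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

The estimation error and its mean are

$$\varepsilon^t=\frac1m\sum_i\|\nabla\hat F_i^t(u^t)-\nabla_cF_i(x^t)\|^2,\qquad\bar\varepsilon=\frac1T\sum_{t<T}\mathbb E\,\varepsilon^t.$$

The total step sizes of a round are $a=K\eta_L$ and $b=N\eta$. We also put

$$\mu=\min\{\eta_L,m\eta\},\qquad\Delta=f(x^0)-f^*,\qquad A=\sigma_G^2+\frac{\hat\sigma^2}K,\qquad B=\sigma_G^2+\frac{\sigma^2}N.$$

### 4.1. General Finite-Time Convergence Rate

The main theorem of Nair et al. (2025, Section 4.1) assumes $a\hat L\le1/\sqrt{40}$ and $Q\eta L\le1/\sqrt{32}$. For constants $c,c'$ that the statement leaves unspecified, it asserts

$$\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{\Delta}{cQ\mu T}+\frac{3K\eta_L}{2cQ\mu}\,\bar\varepsilon+\frac\Phi T.\tag{3}$$

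In our notation, $\Phi=\frac{c'}{2c^2Q\mu}(\Pi_1+\Pi_2+\Pi_3+\Pi_4)$, where

$$\Pi_1=\frac{La^2\hat\sigma^2}{mK},\quad\Pi_2=40\hat L^2a^3A,\quad\Pi_3=\frac KQ\,\frac{Lb^2\sigma^2}N,\quad\Pi_4=\frac KQ\,\frac{32L^2b^3}{m^2}\Big(\sigma_G^2+\frac{\sigma^2}Q\Big).$$

Section 5 shows that the last term of (3) cannot decay with $T$ at fixed step sizes, and that the printed step-size conditions are insufficient. We assume

$$a\hat L\le\frac1{\sqrt{40}},\qquad aL\le1,\qquad bL\le\frac14.\tag{4}$$

These conditions ask no more than the original argument does. The first is the printed client condition. The second is invoked in the original proof but omitted from its statement. For the third, that proof passes to the server by substituting $m\eta$ for $\eta_L$ and $Q$ for $K$, which turns its client condition into the stronger requirement $bL\le1/\sqrt{40}$.

**Theorem 4.3 (Convergence of FSL-SAGE).** *Under Assumptions 4.1 and 4.2 and conditions (4),*

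$$\frac1T\sum_{t<T}\mathbb E\Big[a\|\nabla_cf(x^t)\|^2+b\|\nabla_sf(x^t)\|^2\Big]\le\kappa\Big(\frac{2\Delta}T+2a\bar\varepsilon+\Psi\Big),\tag{5}$$

*where $\kappa=1$ if $aL\le2/5$, $\kappa=18$ otherwise, and*

$$\Psi=2L\Big(\frac{a^2\hat\sigma^2}{mK}+\frac{b^2\sigma^2}N\Big)+2\hat L^2a^3A+L^2a^2bA+L^2b^3B.$$

The proof is in Appendix A.1. The four terms of $\Psi$ come from sampling noise, client drift, the effect of client drift on the server, and server drift. Comparing them with $\Phi$ gives the original form of the bound (Appendix A.2).

**Corollary 4.4 (Original Form, Repaired).** *Let $\lambda=2+m^2+L^2/\hat L^2$. Under the same hypotheses, for every $0<c\le1/(2\kappa)$ and $c'=\lambda c$,*

$$\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac\Delta{cQ\mu T}+\frac{K\eta_L}{cQ\mu}\,\bar\varepsilon+\Phi.\tag{6}$$

The estimation term has coefficient $1$ in place of $3/2$. When $aL\le2/5$ one may take $c=1/2$, whereas the original argument requires $c<1/2-20a^2\hat L^2$.

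**Corollary 4.5 (Rate).** *Under Assumptions 4.1 and 4.2, if $\eta_L=\Theta(1/\sqrt T)$ and $\eta=\Theta(1/(m\sqrt T))$, then*

$$\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2=\mathcal O(1/\sqrt T)+\mathcal O(\bar\varepsilon).$$

Indeed, $a$ and $b$ are $\Theta(1/\sqrt T)$, so (4) holds for large $T$, and $\Psi=\mathcal O(1/T)$ in (5). The implied constants do not grow with $m$.

### 4.2. Convergence with Learnable Auxiliary Models

Let $\mathcal L_i(x_a,x)=\mathbb E_{\xi\sim D_i}\|\hat z_b-z_b\|^2$, where $\hat z_b$ and $z_b$ are the cut-layer gradients returned at $x$ by the auxiliary model $x_a$ and by the server. Put

$$\bar\varepsilon_\star=\frac1{mT}\sum_{i,\,t<T}\mathbb E\inf_{x_a}\mathcal L_i(x_a,x^t).$$

**Assumption 4.6 (Learnable Auxiliary Model).** The cut-layer activations are $L_{zf}$-Lipschitz in $u$. For some $C_1$ and all $i,t$,

$$\mathbb E\,\mathcal L_i(x_{a,i}^t,x^t)\le\mathbb E\inf_{x_a}\mathcal L_i(x_a,x^t)+\frac{C_1}{\sqrt{\min\{t+1,T'\}}}.$$

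This per-round inequality is the form in which Nair et al. (2025, Appendix B.2) use learnability. We take it as a hypothesis and do not claim that learnability from i.i.d. samples implies it.

**Theorem 4.7 (Non-Lazy and Lazy FSL-SAGE).** *Under the hypotheses of Theorem 4.3 and Assumption 4.6, the bound (6) holds with $\bar\varepsilon$ replaced by*

$$L_{zf}^2\Big(\bar\varepsilon_\star+C_1\frac{1+T'/T}{\sqrt{T'}}\Big).$$

*If $T\ge l$ and $c\le1/(184\kappa l^2)$, the minimum may be restricted to the rounds $t=nl-1$, $1\le n\le\lfloor T/l\rfloor$.*

The non-lazy case is $T'=T$. The restricted minimum is the one in the original statement. It needs a short additional argument, given in Appendix A.3.

## 5. Counterexamples and Discussion

Both examples have scalar $u,v$, activation $z=u$, and $K=2$, $Q=l=1$. There is no sampling noise. The auxiliary loss is $\omega z$, with parameter $\omega$ initialized at the server's cut-layer gradient. Since this loss is linear, any $\hat L>0$ is admissible.

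**1) The Noise Term:** We use the quadratics of Mohtashami et al. (2022), also discussed by Koloskova et al. (2024). Let $m$ be even, with $F_i=\frac12(v+1)^2$ for $i\le m/2$ and $F_i=\frac12(v-1)^2$ otherwise. Serve the clients in index order. Then $L=\sigma_G=1$, alignment gives $\omega=0$, and $\varepsilon^t=0$.

With $\rho=(1-\eta)^{m/2}$, a round maps $v$ to $\rho^2v+(1-\rho)^2$. Start at the fixed point $v_*=(1-\rho)/(1+\rho)$. Then $\|\nabla f(x^t)\|^2=v_*^2>0$ for every $t$, while the right side of (3) tends to zero. So (3) fails for arbitrarily small step sizes, for any $c,c'$ independent of $T$.

Even with $\Phi$ in place of $\Phi/T$, the constants cannot be absolute. Take $\eta_L=m\eta$ and $\hat L=1/(2m)$, so that $\Phi=72c'\eta^2/c^2$. Since $v_*\sim m\eta/4$ as $\eta\to0$, constants valid for all small steps must satisfy $c'/c^2\ge m^2/1152$. Corollary 4.4 attains this order, with $c'/c^2=4+10m^2$.

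**2) The Step Sizes:** Let $h$ be a bounded function with $2$-Lipschitz derivative and $h(s)=s^2$ on $[-7,7]$. Give every client the loss

$$f(u,v)=\tfrac14(u+v)^2-\tfrac14h(u-v).$$

It is bounded below, and the orthonormal coordinates $(u\pm v)/\sqrt2$ show that $L=1$. All variances vanish, so $\Phi=0$. Take $\eta=1/8$, take $\hat L$ small, and let $(m,a)$ be either $(1,32)$ or $(256,1/8)$. Both choices satisfy the printed step-size conditions, and both give $ab=4$.

On the box $|u|\le\sqrt a$, $|v|\le\sqrt b$ we have $f=uv$. While the iterates stay there, alignment gives $\omega=v^t$ and $\varepsilon^t=0$, and a round maps $(u,v)$ to $(u-av,\,v-bu)$. From $x^0=(\sqrt a,\sqrt b)$ we get $x^t=(-1)^tx^0$, with all intermediate iterates in the box. Hence $\|\nabla f(x^t)\|^2=a+b$ for all $t$, while the right sides of (3) and (6) tend to zero.

Among the conditions (4), the first choice violates only $aL\le1$ and the second only $bL\le1/4$. Neither condition can be dropped, or relaxed by more than an absolute factor.

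## 6. Conclusion

Once the gradients are recentered, the descent inequality for FSL-SAGE already contains the terms needed to absorb client and server drift. This gives a short proof of the repaired convergence theorem, with the original rate and without a drift lemma.

## A. Proofs

### A.1. Proof of Theorem 4.3

We may assume $\bar\varepsilon<\infty$. Fix a round, and condition on the past and on the arrival order. Drop the index $t$, and write $x=(u,v)$, $x^+=x^{t+1}$, $g=\nabla f(x)$ and $W=2a\varepsilon+\Psi$.

**1) Recentering:** The offsets $\delta_i=\nabla F_i(x)-g$ are deterministic, sum to zero, and have norm at most $\sigma_G$. Put

$$p_{i,k}=\nabla\hat F_i(u_{i,k})-\delta_{i,c},\qquad q_j=\nabla_sF_{i_j}(u_{i_j,k_j},v_j)-\delta_{i_j,s}.$$

The stochastic gradients in (1) and (2) are then $p_{i,k}+\delta_{i,c}+w_{i,k}$ and $q_j+\delta_{i_j,s}+w'_j$, where $w$ and $w'$ are the sampling errors.

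Reveal the mini-batches in an order compatible with each client's steps and with the arrivals. Every gradient is evaluated at a point known before its mini-batch is revealed. So the $w_{i,k}$ have mean zero and are pairwise orthogonal in mean square, and the same holds for the $w'_j$.

Averaging over all steps of the round, define

$$U=\operatorname*{avg}_{i,k}\mathbb E\|p_{i,k}\|^2,\qquad R=\operatorname*{avg}_{i,k}\mathbb E\|p_{i,k}-g_c\|^2,$$

$$V=\operatorname*{avg}_j\mathbb E\|q_j\|^2,\qquad S=\operatorname*{avg}_j\mathbb E\|q_j-g_s\|^2.$$

These are finite, since the gradients are Lipschitz and the noise has finite variance.

**2) Displacements:** Over the whole round, each client occurs equally often, so the offsets cancel. With bars denoting averages, $x^+-x=-\big(a(\bar p+\bar w),\,b(\bar q+\bar w')\big)$. Hence

$$\mathbb E\|x^+-x\|^2\le2a^2\Big(U+\frac{\hat\sigma^2}{mK}\Big)+2b^2\Big(V+\frac{\sigma^2}N\Big).\tag{A.1}$$

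Within the round, $u-u_{i,k}$ is $\eta_L$ times the sum of $\sum_{r<k}p_{i,r}$ and $\sum_{r<k}(\delta_{i,c}+w_{i,r})$. By Cauchy–Schwarz, the first sum has second moment at most $kKU$ on average over $i$. The second has second moment at most $k^2\sigma_G^2+k\hat\sigma^2\le kKA$. For the server, the corresponding bounds are $jNV$ and $j^2\sigma_G^2+j\sigma^2\le jNB$. Thus

$$\operatorname*{avg}_i\mathbb E\|u_{i,k}-u\|^2\le\frac{2k}Ka^2(U+A),\qquad\mathbb E\|v_j-v\|^2\le\frac{2j}Nb^2(V+B).$$

The factor $2j/N$ has average at most $1$. So does $2k/K$, both over all local steps and over the upload times. Now

$$p_{i,k}-g_c=\big[\nabla\hat F_i(u)-\nabla_cF_i(x)\big]+\big[\nabla\hat F_i(u_{i,k})-\nabla\hat F_i(u)\big],$$

$$q_j-g_s=\nabla_sF_{i_j}(u_{i_j,k_j},v_j)-\nabla_sF_{i_j}(u,v),$$

so smoothness gives

$$R\le2\varepsilon+2\hat L^2a^2(U+A),\qquad S\le L^2a^2(U+A)+L^2b^2(V+B).\tag{A.2}$$

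**3) Descent:** Since $f$ is $L$-smooth and the noise has mean zero,

$$2\,\mathbb E[f(x^+)-f(x)]\le-2a\,\mathbb E\langle g_c,\bar p\rangle-2b\,\mathbb E\langle g_s,\bar q\rangle+L\,\mathbb E\|x^+-x\|^2.$$

Apply $-2\langle y,p\rangle=\|p-y\|^2-\|p\|^2-\|y\|^2$ to each $p_{i,k}$ and each $q_j$ separately. Then insert (A.1) and (A.2):

$$\begin{aligned}
&2\,\mathbb E[f(x^+)-f(x)]+a\|g_c\|^2+b\|g_s\|^2\\
&\qquad\le a(R-U)+b(S-V)+L\,\mathbb E\|x^+-x\|^2\\
&\qquad\le W-aU\big(1-2aL-2a^2\hat L^2-abL^2\big)-bV\big(1-2bL-b^2L^2\big).
\end{aligned}$$

By (4), the second parenthesis is at least $1-\frac12-\frac1{16}>0$. If $aL\le\frac25$, the first is at least $1-\frac45-\frac1{20}-\frac1{10}>0$. Drop both terms, take full expectations and sum over the rounds. This proves (5) with $\kappa=1$.

**4) The Range $2/5<aL\le1$:** Only the weights on the client block change. In (A.1) use $\|\bar p+\bar w\|^2\le\frac{11}{10}\|\bar p\|^2+11\|\bar w\|^2$. In Step 3 use

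$$-2\langle g_c,p\rangle\le3\|p-g_c\|^2-\tfrac32\|p\|^2-\tfrac13\|g_c\|^2,$$

whose two sides differ by $\frac16\|4g_c-3p\|^2$. The coefficient of $aU$ becomes

$$-\tfrac32+\tfrac{11}{10}aL+6a^2\hat L^2+abL^2\le-\tfrac32+\tfrac{11}{10}+\tfrac3{20}+\tfrac14=0.$$

The coefficient of $bV$ is unchanged, and each term of $W$ is multiplied by at most $6$. Therefore

$$2\,\mathbb E[f(x^+)-f(x)]+\tfrac13a\|g_c\|^2+b\|g_s\|^2\le6W.$$

Summing over the rounds proves (5) with $\kappa=18$. $\qquad\blacksquare$

### A.2. Proof of Corollary 4.4

Since $Q\le K$, the first, second and fourth terms of $\Psi$ are at most $2\Pi_1+2\Pi_3$, $\Pi_2/20$ and $m^2\Pi_4/32$. For the third, $a^2b\le a^3+b^3$ and $bL\le1$ give

$$L^2a^2bA\le L^2(a^3+b^3)\sigma_G^2+\frac{La^2\hat\sigma^2}K\le\frac{L^2}{40\hat L^2}\Pi_2+\frac{m^2}{32}\Pi_4+m\Pi_1.$$

Hence $\Psi\le\lambda(\Pi_1+\Pi_2+\Pi_3+\Pi_4)$. Divide (5) by $Q\mu\le\min\{a,b\}$ and use $\kappa\le1/(2c)$. $\qquad\blacksquare$

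### A.3. Proof of Theorem 4.7

**1) Estimation Error:** Let $J$ be the Jacobian of the activations in $u$, so that $\|J\|\le L_{zf}$. By the chain rule,

$$\nabla\hat F_i^t(u^t)-\nabla_cF_i(x^t)=\mathbb E_\xi\big[J^\top(\hat z_b-z_b)\big].$$

Jensen's inequality gives $\varepsilon^t\le L_{zf}^2\operatorname{avg}_i\mathcal L_i(x_{a,i}^t,x^t)$. The first claim now follows from Assumption 4.6 and

$$\frac1T\sum_{t<T}\frac1{\sqrt{\min\{t+1,T'\}}}\le\frac1T\Big(2\sqrt{T'}+\frac{T-T'}{\sqrt{T'}}\Big)=\frac{1+T'/T}{\sqrt{T'}}.$$

**2) Restricted Minimum:** In the notation of Appendix A.1, put $\Gamma=a\|g_c\|^2+b\|g_s\|^2$. By (A.2) and (4),

$$aU+bV\le2\Gamma+2(aR+bS)\le2\Gamma+2W+\tfrac35(aU+bV).$$

So $aU+bV\le5(\Gamma+W)$, and (A.1) gives

$$L\,\mathbb E\|x^+-x\|^2\le2(aU+bV)+W\le11(\Gamma+W).$$

Let $H$ be the right side of (5). The averages of $\mathbb E\Gamma$ and $\mathbb EW$ over the rounds are both at most $H$. Since $L\le1/a\le1/(Q\mu)$,

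$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac H{Q\mu},\qquad\frac{L^2}T\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2\le\frac{22H}{Q\mu}.$$

For $t$ in the block $I_n=\{(n-1)l,\dots,nl-1\}$, smoothness and Cauchy–Schwarz give

$$\|\nabla f(x^{nl-1})\|^2\le2\|\nabla f(x^t)\|^2+2lL^2\sum_{s\in I_n}\|x^{s+1}-x^s\|^2.$$

Sum over $t\in I_n$ and $n\le\lfloor T/l\rfloor$. These blocks contain at least $T/2$ rounds, so

$$\min_n\mathbb E\|\nabla f(x^{nl-1})\|^2\le(4+88l^2)\frac H{Q\mu}\le\frac{92l^2H}{Q\mu}.$$

Conclude as in Appendix A.2, with $92l^2\kappa$ in place of $\kappa$. $\qquad\blacksquare$
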